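# SMOOTHING WITH RUNNING FITS IN POTENTIAL WINDOWS

Claude

*Autonomous unpublished manuscript*

Keywords: Smoothing, Local Regression, Universal Consistency, Potential Matrices

**Abstract**

A running fit minimizes a weighted loss in a window about each site and uses the minimizer at that site only. For every finite system of windows we find the worst ratio, over all models and nonnegative losses, of the total loss of the running fit to that of the best single fit. For a nonsingular weight matrix this ratio is one if and only if the matrix is a Markov potential. Left, right and central exponential windows are examples.

In potential windows the matrix $S$ of an unmodified linear least squares smoother satisfies $\|I-S\|\le1$, for every design and any number of regressors. If the windows are also symmetric and the errors are uncorrelated with bounded variance, the total risk obeys the bound familiar from piecewise least squares, with constant one. Universal consistency without trimming follows for suitable central exponential windows. An exponentially weighted version covers nonlinear models when the residuals are bounded.

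Among symmetric log-concave kernels on the line, only those with exponential tails keep the norm bounded for $p$ arbitrary regressors as $p$ grows. For all the others, including the rectangular, tricube and Gaussian kernels, the worst norm has order $\sqrt p$.

## 1. Running Fits.

A running fit gives each of $n$ sites a window of weights, fits a model in that window, and reports the fitted value at the site. Running lines, local polynomials, local likelihood and rolling regressions have this form. So does the step of the Supersmoother (Friedman and Stuetzle (1982)) that chooses among several smooths by their local residuals.

The fit is chosen to be good over a whole window but is used at only one point, and it can be systematically bad there. Take central windows of $2k+1$ equally weighted sites and candidates $f_0,\dots,f_k$. Let $f_r$ have loss 1 at the sites congruent to $r$ modulo $k+1$, and loss 0 elsewhere. A full window contains one site from the class of its center and two from every other class. The running fit therefore selects a wrong candidate at every site with a full window, although each candidate is wrong at only one site in $k+1$.

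For running lines the difficulty appears as large leverage, and the usual remedy is to alter the fit. Stone (1977) trims its weights to obtain universal consistency. Breiman and Friedman (1985), who need a uniformly bounded smoother for A.C.E., truncate the leverage. Seifert and Gasser (1996) add a ridge, and Kohler (2002) constrains the coefficients. Linke et al. (2022) reweight by spacings and require the design to fill out an interval.

Owen and Marhoul (1984) keep the fit as it is, allow one sided windows, and restrict the distribution of the design instead. Standard local polynomial theory does likewise, through a lower bound on the eigenvalues of the local design matrices. Its constants depend on that bound and on the degree.

This paper restricts only the shape of the windows. Theorem 1 computes the worst case for any system of windows and identifies those that are safe for every model and loss. Theorems 2 and 3 give risk bounds in these windows, for linear models and for bounded nonlinear ones. Theorem 4 classifies the radial log-concave kernels. The bounds concern sums over sites, and make no assertion about a single site.

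Several ingredients have precedents. For a growing one sided window, the upper bound in Theorem 1 is the "be the leader" lemma (Kalai and Vempala (2005)), and the norm bound is known for recursive least squares (Hassibi and Kailath (2001)). Chernov and Zhdanov (2010) treat one sided prediction with discounting. Inequality (4) below is akin to policy improvement (Howard (1960)). Potential matrices are the subject of Dellacherie, Martínez and San Martín (2014). The contributions here are the exact formula and converse in Theorem 1, the bounds for two sided and general windows, and the classification of kernels.

## 2. Notation.

The sites are $1,\dots,n$. A window matrix $W=(w_{ij})$ has $w_{ij}\ge0$ and $w_{ii}>0$. Its row $w_i$ is the window about site $i$. A model is a set $\mathcal F$ whose members have finite losses $\ell_j(f)\ge0$. Put

$$L_i(f)=\sum_j w_{ij}\ell_j(f).$$

A running fit is any choice of minimizers $\hat f_i$ of the $L_i$, and $V_i=L_i(\hat f_i)$. Let $\Lambda(W)$ be the least $c$ such that

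$$\sum_i\ell_i(\hat f_i)\le c\,\inf_{f\in\mathcal F}\sum_i\ell_i(f)$$

for all models, losses and running fits.

Let $\mathcal A$ be the set of $n\times n$ matrices with nonpositive off-diagonal entries and nonnegative column sums $\kappa_j=\sum_iA_{ij}$. Call $W$ a *potential* if $W=A^{-1}$ for some $A\in\mathcal A$. Then $-A^T$ generates a killed Markov chain, and $w_{ij}$ is the expected time spent at $i$ by the chain started at $j$. Also $\sum_i\kappa_iw_{ij}=1$ for each $j$. Thus the windows, with multiplicities $\kappa_i$, form a fractional partition of the sites into

$$N(W)=\sum_i\kappa_i$$

pieces. Here are three families of potentials. Let $t_1<\dots<t_n$ be arbitrary, and put $\gamma_i=e^{-(t_{i+1}-t_i)}$, with $\gamma_0=\gamma_n=0$.

*Left exponential windows* have $w_{ij}=e^{-(t_i-t_j)}$ for $j\le i$ and $w_{ij}=0$ otherwise. The nonzero entries of $A$ are $A_{ii}=1$ and $A_{i+1,i}=-\gamma_i$. Right windows are similar.

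*Central exponential windows* have $w_{ij}=e^{-|t_i-t_j|}$. The inverse is symmetric and tridiagonal, with

$$A_{i,i+1}=-\frac{\gamma_i}{1-\gamma_i^2},\qquad \kappa_i=\frac1{1+\gamma_{i-1}}+\frac1{1+\gamma_i}-1>0 .$$

Hence $N(W)=1+\sum_{i<n}\tanh\frac{t_{i+1}-t_i}2\le1+\frac{t_n-t_1}2$. This is the magnitude of Leinster (2013). Taking $t_i=x_i/h$ gives a fixed bandwidth, and $t_i=i/k$ gives a fixed span. Uneven steps give a variable span. A very long step makes the neighboring windows nearly one sided, as McDonald and Owen (1984) want at an edge.

*Graph windows* have $A$ equal to the Laplacian of any weighted undirected graph on the sites plus a positive multiple of $I$.

In the linear case $\mathcal F=\{(v_j^T\theta)_{j\le n}:\theta\in\mathbb R^p\}$ for arbitrary regressors $v_j\in\mathbb R^p$, and $\ell_j(f)=(y_j-f_j)^2$. The smooth is $\hat m=Sy$, where

$$G_i=\sum_jw_{ij}v_jv_j^T,\qquad S_{ij}=w_{ij}\,v_i^TG_i^+v_j,\qquad \xi_i=v_i^TG_i^+v_i .$$

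For running lines $\xi_i=(1+\tilde x_i^2)/\sum_jw_{ij}$, where $\tilde x_i$ is $x_i$ standardized by the weighted mean and standard deviation of its window. Norms are Euclidean or operator norms. The matrix inequality $\ge$ is entrywise.

## 3. Main Result.

The technical Lemmas are deferred to section 5. The following conditions on the windows will be used:

(I) $W$ is a potential, with inverse $A$.

(II) All $w_{ij}\le1$, and the row sums of $A$ are nonnegative.

(III) The $i^{th}$ row sum of $A$ equals $\kappa_i$, for each $i$.

Every symmetric potential satisfies all three after multiplication by a constant. One sided exponential windows satisfy (I) and (II).

**Theorem 1** *For every window matrix,*

$$\Lambda(W)=\min\Big\{\max_j\sum_i(AW)_{ij}\ :\ A\in\mathcal A,\ AW\ge I\Big\}.\tag{1}$$

*The worst case occurs for squared error loss and a model with $n+1$ members. In particular, $\Lambda(W)=1$ if and only if (I) holds. Under (I), every running fit satisfies*

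$$\sum_i\ell_i(\hat f_i)\le\sum_i\kappa_iV_i\tag{2}$$

*and, in each window $i$,*

$$\sum_jw_{ij}\,\ell_j(\hat f_j)\le\min_{f\in\mathcal F}\sum_jw_{ij}\,\ell_j(f).\tag{3}$$

Proof: Let $A\in\mathcal A$ satisfy $AW\ge I$. One such matrix is $\mathrm{diag}(1/w_{ii})$. Then

$$\ell_i(\hat f_i)\le\sum_l(AW)_{il}\,\ell_l(\hat f_i)=\sum_jA_{ij}L_j(\hat f_i)\le\sum_jA_{ij}V_j.\tag{4}$$

The last step uses $L_i(\hat f_i)=V_i$, together with $A_{ij}\le0$ and $L_j(\hat f_i)\ge V_j$ for $j\ne i$. Summing over $i$ gives, for any $f$,

$$\sum_i\ell_i(\hat f_i)\le\sum_j\kappa_jV_j\le\sum_j\kappa_jL_j(f)=\sum_l\Big(\sum_i(AW)_{il}\Big)\ell_l(f).$$

This proves "$\le$" in (1), and it proves (2). Under (I), multiplying (4) by the nonnegative matrix $W=A^{-1}$ gives (3).

For the reverse inequality, consider the following linear program in vectors $u^0,\dots,u^n\in[0,\infty)^n$. Maximize $\sum_{i\ge1}u^i_i$ subject to

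$$\sum_lu^0_l\le1,\qquad\langle w_j,u^i-u^j\rangle\ge0\quad(0\le i\le n,\ 1\le j\le n,\ i\ne j).$$

Give these constraints multipliers $c\ge0$ and $q_{ij}\ge0$. For $i,j\ge1$ put

$$A_{ij}=-q_{ij}\quad(i\ne j),\qquad A_{jj}=\sum_{0\le i\le n,\ i\ne j}q_{ij}.$$

As $q$ varies, $A$ ranges over $\mathcal A$, with $\kappa_j=q_{0j}$. In the Lagrangian, the coefficient of $u^i$ for $i\ge1$ is row $i$ of $I-AW$. The coefficient of $u^0_l$ is $\sum_i(AW)_{il}-c$, and the constant term is $c$. The dual program is therefore the right side of (1). Both programs are feasible, so they attain a common value.

Take an optimal $u$ and the model $\{0,\dots,n\}$ with $\ell_j(i)=u^i_j$. These are the squared errors of the predictions $\sqrt{u^i_j}$ when $y=0$. The constraints say that $\hat f_i=i$ is a running fit and that member $0$ has total loss at most 1. This proves (1).

Finally, a matrix $AW\ge I$ has all column sums at most 1 only when $AW=I$. ∎

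**Theorem 2** *In the linear case, (I) implies $\|I-S\|\le1$, and so $\|S\|\le2$. Suppose that (I)–(III) hold and $Y_j=m_j+\epsilon_j$, where the errors are uncorrelated, with mean zero and variance at most $\sigma^2$. Then for all regressors and all $m\in\mathbb R^n$,*

$$\sum_i\mathrm E(\hat m_i-m_i)^2\le\sum_i\kappa_i\min_{f\in\mathcal F}\sum_jw_{ij}(m_j-f_j)^2+\sigma^2p\,N(W).\tag{5}$$

Proof: Since $0\in\mathcal F$, Theorem 1 gives $\|y-Sy\|^2\le\|y\|^2$ for every $y$.

The squared bias is $\|m-Sm\|^2$. By (2) applied to $y=m$, it is at most the first term of (5). By (II) the variance at site $i$ is at most

$$\sigma^2\sum_jw_{ij}^2(v_i^TG_i^+v_j)^2\le\sigma^2\,v_i^TG_i^+G_iG_i^+v_i=\sigma^2\xi_i .$$

Lemma 1 shows that $\sum_i\xi_i\le p\,N(W)$. ∎

The right side of (5) has the form of the risk of separate least squares fits on $N(W)$ pieces. Neither constant can be lowered. As $t_n-t_1\to0$, central exponential windows tend to the global fit, for which equality holds when the regressors have rank $p$ and all variances equal $\sigma^2$.

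## 4. Further Results.

This section derives rates of convergence and consistency, and then turns to nonlinear models and to the customary kernels.

**Corollary 1** Let $t_1,\dots,t_n\in[0,1]$ be arbitrary, with ties allowed, and let $w_{ij}=e^{-|t_i-t_j|/h}$. Take a linear model and errors as in Theorem 2. Suppose that $s>0$ and that for each $t\in[0,1]$ some $f\in\mathcal F$ has $|m_j-f_j|\le M|t_j-t|^s$ for all $j$. Then

$$\frac1n\sum_i\mathrm E(\hat m_i-m_i)^2\le\Gamma(2s+1)M^2h^{2s}+\frac{\sigma^2p}n\Big(1+\frac1{2h}\Big).$$

Proof: The variance is bounded as in Theorem 2. That bound and the norm bound extend to ties, because $S$ is continuous in positive weights. By Lemma 3 the total squared bias is at most

$$\frac{M^2}{2h}\int_{\mathbb R}\sum_je^{-|t-t_j|/h}|t-t_j|^{2s}\,dt=n\,\Gamma(2s+1)M^2h^{2s}.$$

For $t$ outside $[0,1]$ we have used the $f$ belonging to the nearer endpoint. ∎

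For example, let $m$ be Hölder of order $r$ on $[0,1]^d$, and let $t_i$ be a preimage of $x_i$ under a Hilbert curve, which is Hölder of order $1/d$. Taylor polynomials give $s=r/d$. With $h=n^{-d/(2r+d)}$, unmodified local polynomials of degree $\lceil r\rceil-1$ then attain the rate $n^{-2r/(2r+d)}$ of Stone (1982) on every design.

**Corollary 2** (Universal consistency) Let $(X_i,Y_i)$, $i\ge0$, be i.i.d. in $\mathbb R^d\times\mathbb R$ with $\mathrm EY^2<\infty$, and let $m(x)=\mathrm E(Y|X=x)$. Let $\tau:\mathbb R^d\to[0,1]$ be Borel and one to one. Use the windows of Corollary 1 with $t_i=\tau(X_i)$, and any $p_n$ measurable regressors that include the constant. If $h_n\to0$ and $p_n/(nh_n)\to0$, then

$$\mathrm E\,\frac1n\sum_{i=1}^n(\hat m_i-m(X_i))^2\to0 .$$

If $\hat m(x)$ is defined at a new point by adjoining $x$ to the sample with response 0, then also $\mathrm E(\hat m(X_0)-m(X_0))^2\to0$.

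Proof: Fix $\delta>0$. Since $m$ is a Borel function of $\tau$, there is a Lipschitz $g$ with $g(\tau(X))$ within $\delta$ of $m(X)$ in $L^2$. Choose a bounded truncation $Y'$ within $\delta$ of $Y$ in $L^2$, and put $U=Y'-\mathrm E(Y'|X)$. Then $Y=g(\tau(X))+U+R$, where $\mathrm ER^2\le4\delta^2$.

Apply Corollary 1, conditionally on the design and with $s=1$, to the responses $g+U$. The mean squared distance of their smooth from $g$ tends to zero. Since $\|S\|\le2$, the smooth of $R$ has root mean square at most $4\delta$. The upper limit of the root mean squared error is thus at most $5\delta$.

For the second claim, let $S$ be the matrix for all $n+1$ points. Then $\hat m(X_0)=(SY)_0-\xi_0Y_0$. The first term converges by exchangeability and the first claim. Also $0\le\xi_0\le1$ and $\mathrm E\xi_0\le p_n(1+1/(2h_n))/(n+1)\to0$, so $\mathrm E\,\xi_0^2Y_0^2\to0$. ∎

The zero response is a device from Vovk (2001). It has no effect on the values $\hat m_i$ at the sample points.

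**Corollary 3** (Repeated smoothing) Let $S_1,\dots,S_q$ be linear smoothers whose windows satisfy (I) with all $\kappa_i>0$. They may use different predictors, as in stagewise additive or projection pursuit fitting. If the current residuals are smoothed by each in turn and the smooth is subtracted, then the residual sum of squares never increases. The residuals converge as the cycle is repeated.

Proof: For any one smoother, Pythagoras gives $V_i\le\sum_jw_{ij}y_j^2-w_{ii}(Sy)_i^2$. So (2) yields

$$\|y-Sy\|^2\le\|y\|^2-\sum_i\kappa_iw_{ii}(Sy)_i^2 .$$

Hence $T=(I-S_q)\cdots(I-S_1)$ is a contraction that strictly shortens every vector outside $E=\bigcap_l\ker S_l$ and fixes $E$. A contraction leaves the orthogonal complement of its fixed space invariant. By compactness $T$ has norm less than one there, so its powers converge to the projection onto $E$. ∎

For nonlinear models we replace minimization by exponential weighting and leave out the target observation.

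**Theorem 3** (Arbitrary models) *Assume (I) and (II). Let $\pi$ be a probability measure on a set of predictors $f\in\mathbb R^n$ with $|y_j-f_j|\le B$ for all $j$. Let $\tilde m_i$ be the mean of $f_i$ under the measure proportional to*

$$\exp\Big(-\frac1{5B^2}\sum_{j\ne i}w_{ij}(y_j-f_j)^2\Big)\,\pi(df).$$

*Then, for every window $i$ and every probability measure $\rho$,*

$$\sum_jw_{ij}(y_j-\tilde m_j)^2\le\int\sum_jw_{ij}(y_j-f_j)^2\,\rho(df)+5B^2\,\mathrm{KL}(\rho\|\pi).\tag{6}$$

*Suppose that the responses are independent with means $m_j$, that $\pi$ and $\rho$ are fixed, and that the bound $B$ holds surely. Then (6) holds in expectation with $m_j$ in place of $y_j$ in both squared errors.*

Proof: Let $\lambda_j\ge0$ be the row sums of $A$, so that $\sum_jw_{ij}\lambda_j=1$. Take as the model all $\rho$ of finite divergence from $\pi$, with losses

$$\ell_j(\rho)=\int(y_j-f_j)^2\,\rho(df)+5B^2\lambda_j\,\mathrm{KL}(\rho\|\pi).$$

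Then $L_i(\rho)$ is the right side of (6). By the Gibbs variational principle, its minimizer $\rho_i$ is the measure in the statement with the term $j=i$ restored. Lemma 2, with $Z=|y_j-f_j|$ and $\theta=w_{jj}/(5B^2)$, gives

$$(y_j-\tilde m_j)^2\le\int(y_j-f_j)^2\,\rho_j(df)\le\ell_j(\rho_j).$$

Now apply (3). For the last claim, $\tilde m_j$ is independent of $Y_j$, so the same variances cancel from both sides. ∎

With a uniform prior on $M$ candidates, the combination comes within $5B^2\log M$ of the best candidate in every window at once. The candidates in (6) may be left, right and central smooths of different spans. Leung and Barron (2006) prove a global bound of this type under Gaussian noise. A leave-one-out comparison like Lemma 2 is used in the global setting by Høgsgaard, Rebeschini and Wegel (2026).

We turn to kernel windows $w_{ij}=K(x_i-x_j)$ on distinct points of $\mathbb R^d$. Let $K(u)=e^{-\psi(|u|)}$, where $\psi:[0,\infty)\to[0,\infty]$ is convex, finite near 0, and not identically zero, with $\psi(0)=0$. Put

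$$a=\lim_{u\to0}\psi(u)/u,\qquad b=\lim_{u\to\infty}\psi(u)/u .$$

Thus $a>0$ means a corner at the center, and $b<\infty$ means exponential tails. The rectangular, triangular, Epanechnikov, tricube and Gaussian kernels all have $b=\infty$.

Let $\Lambda(K)$ be the supremum of $\Lambda(W)$ over finite designs. Let $\Lambda_p(K)$ be the supremum of $\|I-S\|^2$ over finite designs and regressors $v_j\in\mathbb R^p$. The bandwidth is absorbed in the design.

**Theorem 4** (Kernels) *Let $K$ be as above.*

*(a) $\Lambda(K)<\infty$ if and only if $d=1$, $a>0$ and $b<\infty$. Moreover $\Lambda(K)=1$ if and only if $d=1$ and $K(u)=e^{-b|u|}$.*

*(b) Let $d=1$. If $b<\infty$, then $\Lambda_p(K)\le\frac b2\int K$ for all $p$. If $b=\infty$, then $\frac1{16}\lfloor(p-1)/2\rfloor\le\Lambda_p(K)\le C_K\,p$.*

Proof: Part (b) is Lemmas 3 and 5. The sufficiency in (a) is Lemma 4. Necessity follows from Lemma 5, with the design on a line, when $b=\infty$, and from Lemma 6 otherwise.

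Central exponential windows have $\Lambda=1$. Conversely, suppose $\Lambda(K)=1$, so that $d=1$ and $b<\infty$. By Theorem 1 the design $0,u,2u$ gives a potential. The first row of $AW=I$ yields $A_{11}\ge1$ and

$$A_{11}\big(K(2u)-K(u)^2\big)=-A_{13}\big(1-K(u)^2\big)\ge0 .$$

So $\psi(2u)\le2\psi(u)$ for all $u$. Since $\psi(u)/u$ is nondecreasing, it is constant. ∎

**Remark 1** The definition of $\Lambda$ allows ties between minimizers to be broken arbitrarily. This is immaterial when $W$ is nonsingular. For large $T$, the vectors $u^0=T\mathbf 1$ and $u^i=T\mathbf 1-W^{-1}e_i$ are nonnegative and satisfy the comparisons in the linear program strictly. Adding a small multiple of them to an optimum removes all ties. Disjoint blocks give a singular $W$, and are safe provided each block uses a single minimizer.

**Remark 2** Condition (III) cannot be dropped from (5). If $x_i=R^i$ and $R\to\infty$, a left running line interpolates the data. For left exponential windows with constant $\gamma$ and nonsingular $G_q$, the argument of Lemma 1 gives instead

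$$\sum_{i>q}\xi_i\le p(1-\gamma)(n-q)+\gamma\log(\det G_n/\det G_q).$$

This is a discounted form of the determinant bound of Lai and Wei (1982). Condition (III) is what makes the determinants cancel.

**Remark 3** The lower bound in Theorem 4(b) uses general regressors, such as occur in varying coefficient models. We do not determine the growth of the norm when the regressors must be powers of $x$.

**Remark 4** Bounds like (5) can also be had by changing the smoother, for instance by fitting on disjoint blocks or by averaging overlapping fits. The results above concern the plain running fit, which Owen and Marhoul wished to keep.

## 5. Proof of Lemmas.

Lemmas 1 and 2 serve Theorems 2 and 3. Lemmas 3 and 4 let the center of a kernel window move continuously. Lemmas 5 and 6 use distant points to make the fit change abruptly as the center moves.

**Lemma 1:** Under (I) and (III), $\sum_i\xi_i\le p\,N(W)$.

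Proof: For $\epsilon>0$ put $H_j=G_j+\epsilon I$ and $d_j=\log\det H_j$. Since $AW=I$,

$$\sum_jA_{ij}H_j=v_iv_i^T+\epsilon\kappa_iI .$$

The inequality $x\ge1+\log x$, applied to eigenvalues, gives $\mathrm{tr}(H_i^{-1}H_j)\ge p+d_j-d_i$, with equality for $j=i$. The off-diagonal $A_{ij}$ are nonpositive, so

$$v_i^TH_i^{-1}v_i\le\sum_jA_{ij}\,\mathrm{tr}(H_i^{-1}H_j)\le\sum_jA_{ij}(p+d_j-d_i).$$

On summing over $i$, the terms in $d$ cancel by (III), leaving $p\,N(W)$. Let $\epsilon\to0$. The left side tends to $\xi_i$, because $v_i$ lies in the range of $G_i$. ∎

**Lemma 2:** If $0\le Z\le B$ and $0\le\theta\le1/(5B^2)$, then $\mu=\mathrm E(Ze^{\theta Z^2})/\mathrm Ee^{\theta Z^2}$ satisfies $\mu^2\le\mathrm EZ^2$.

Proof: On $[0,B]$ the function $e^{\theta z^2}$ is nondecreasing, is at least 1, and has Lipschitz constant $2\theta Be^{\theta B^2}$. Therefore

$$0\le\mu-\mathrm EZ\le\mathrm{Cov}(Z,e^{\theta Z^2})\le2\theta Be^{\theta B^2}\,\mathrm{Var}\,Z .$$

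Multiplying by $\mu+\mathrm EZ\le2B$ gives $\mu^2-(\mathrm EZ)^2\le\frac45e^{1/5}\,\mathrm{Var}\,Z\le\mathrm{Var}\,Z$. ∎

**Lemma 3:** Let $d=1$ and $b<\infty$, with ties in the design allowed. In the linear case put $V(x)=\min_f\sum_jK(x-x_j)(y_j-f_j)^2$. Then

$$\|y-Sy\|^2\le\frac b2\int V\le\frac b2\Big(\int K\Big)\|y\|^2 .$$

Proof: Let $f^x\in\mathcal F$ be the minimizer, and put $D=\mathrm{diag}(K(x-x_j)^{1/2})$ and $z=D(y-f^x)$. These are locally Lipschitz in $x$, and $\|z\|^2=V$. Almost everywhere $D'=\frac12QD$, where $Q$ is diagonal and $\|Q\|\le b$.

Let $\Pi$ be the orthogonal projection onto $D\mathcal F$. Differentiating the normal equations $\langle Df,z\rangle=0$, $f\in\mathcal F$, gives $\Pi z'=-\frac12\Pi Qz$. Differentiating the definition of $z$ gives $(I-\Pi)z'=\frac12(I-\Pi)Qz$. Hence

$$\|z'\|=\tfrac12\|Qz\|\le\tfrac b2\|z\| .$$

The $j^{th}$ residual of the smooth is $z_j(x_j)$. Since $z$ vanishes at both infinities, $z_j(x_j)^2\le\int|z_jz_j'|$. Sum over $j$ and use the Cauchy–Schwarz inequality. The second inequality of the Lemma follows by taking $f=0$. ∎

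**Lemma 4:** If $d=1$, $a>0$ and $b<\infty$, then $\Lambda(K)\le\frac{b^2}{2a}\int K$.

Proof: Fix $f$, and discard all of the model except $f,\hat f_1,\dots,\hat f_n$. Put $L_g(x)=\sum_jK(x-x_j)\ell_j(g)$ and $V=\min_gL_g$. By convexity of $\psi$,

$$K''\le b^2K-2a\delta_0$$

as measures. A continuous $u$ satisfies $u''\le b^2u$ exactly when $e^{bx}u(x)$ is a concave function of $e^{2bx}$. Each $L_g$ has this property, so their minimum does too. Thus $\nu=b^2V-V''$ is a nonnegative measure. Its mass is $b^2\int V$, because $|V'|\le bV\to0$ at infinity.

The function $V$ lies below $L_{\hat f_i}$ and touches it at $x_i$. The downward jump of $V'$ there is therefore at least that of $L_{\hat f_i}'$, which gives $\nu\{x_i\}\ge2a\,\ell_i(\hat f_i)$. Consequently

$$2a\sum_i\ell_i(\hat f_i)\le b^2\int L_f=b^2\Big(\int K\Big)\sum_j\ell_j(f).\qquad∎$$

**Lemma 5:** If $d=1$, then $\Lambda_p(K)\le C_Kp$. If also $b=\infty$, then $\Lambda_{2r+1}(K)\ge r/16$ for every $r\ge1$.

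Proof: Choose $c>0$ with $K(c)\ge\frac12$ and $K(3c)>0$. Cut the line into cells of length $c$. For $x_i$ in a cell $J$, the matrix $G_i$ dominates $\frac12\sum_{x_j\in J}v_jv_j^T$ in the semidefinite order. So $\sum_{x_i\in J}\xi_i\le2p$. By the Cauchy–Schwarz inequality, $(Sy)_i^2\le\xi_i\sum_jw_{ij}y_j^2$. Therefore

$$\|Sy\|^2\le2p\sum_jy_j^2\sum_J\sup_{x\in J}K(x-x_j).$$

The inner sum is bounded because $K$ is unimodal and integrable. This proves the first claim.

Now let $b=\infty$, $\delta=c/r$ and $\theta>0$. There is an $R>c$ with $K(R)>0$ and $K(R+\delta)\le\theta^2K(R)$. Indeed, take $R$ near the end of the support if that is bounded, and take $R$ large otherwise. Put $\lambda=1/(\theta K(R))$.

Use the sites $t_i=i\delta$ for $0\le i\le r$, and $t_i\pm R$ for $1\le i\le r$. The model has parameters $\alpha_0,\dots,\alpha_r,\beta_1,\dots,\beta_r$, and values

$$f(t_i)=\alpha_i,\qquad f(t_i+R)=\sqrt\lambda\,(\alpha_0-\beta_i),\qquad f(t_i-R)=\sqrt\lambda\,(\beta_i-\alpha_i).$$

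Let $y$ be 1 at $t_0$ and 0 elsewhere. Fix $i\ge1$ and write $w=K(t_i)\ge\frac12$. The loss in the window about $t_i$ is at least

$$w(1-\alpha_0)^2+\alpha_i^2+\theta^{-1}\big[(\alpha_0-\beta_i)^2+(\beta_i-\alpha_i)^2\big].\tag{7}$$

For $l\ge1$ with $l\ne i$, one of the two sites $t_l\pm R$ has weight at most $\theta/\lambda$ in this window. Set $\alpha_0=\beta_i=\alpha_i=w/(1+w)$ and $\alpha_l=0$. Choose $\beta_l\in\{0,\alpha_0\}$ to make $f$ vanish at the other of those two sites. This shows that the minimum loss is at most $w/(1+w)+r\theta$.

Compare this with (7) and let $\theta\to0$. The fitted pair $(\alpha_0,\alpha_i)$ stays bounded. Any limit point has $\alpha_0=\alpha_i=\alpha$ with $w(1-\alpha)^2+\alpha^2\le w/(1+w)$, which forces $\alpha=w/(1+w)\ge\frac13$. For small $\theta$, then, the smooth exceeds $\frac14$ at each of $t_1,\dots,t_r$. So $\|y-Sy\|^2\ge r/16$, while $\|y\|=1$. ∎

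**Lemma 6:** If $b<\infty$, and either $a=0$ or $d\ge2$, then $\Lambda(K)=\infty$.

Proof: For $1\le q\le d$ put

$$\phi_q(x)=\tfrac12\log\frac{K(x-Re_q)}{K(x+Re_q)},\qquad g_q(x)=\sqrt{K(x-Re_q)K(x+Re_q)} .$$

As $R\to\infty$, the Lipschitz constant of $\phi_q(x)-bx_q$ on $[0,1]^d$ tends to zero. Fix $R>1$ so large that $\sum_q(\phi_q(s)-\phi_q(t))^2\ge b^2|s-t|^2/4$ on the cube. Each $g_q$ is bounded away from zero there.

The design consists of the grid $\{1/r,2/r,\dots,1\}^d$ and the points $\pm Re_q$. For each grid point $t$ there is a candidate $f_t$. It has loss 1 at $t$, loss $Me^{\mp\phi_q(t)}$ at $\pm Re_q$, and loss 0 elsewhere. Its loss in the window about a grid point $s$ is

$$K(s-t)+2M\sum_qg_q(s)\cosh\big(\phi_q(s)-\phi_q(t)\big).$$

This exceeds the loss of $f_s$ by at least $c_0M|s-t|^2-\psi(|s-t|)$, where $c_0>0$ does not depend on $r$. Take

$$M=1+c_0^{-1}\max_{1/r\le u\le\sqrt d}\psi(u)/u^2 .$$

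Then $f_s$ is the unique minimizer at each grid point $s$, so the running fit has total loss at least $r^d$. Each single candidate has total loss $O(M)$. Since $\psi(u)\le bu$, we have $M=O(r)$, and $M=o(r)$ if $a=0$. In either case of the Lemma, $r^d/M\to\infty$. ∎

## 6. References.

Breiman, L. and Friedman, J.H. (1985) *Estimating Optimal Transformations for Multiple Regression and Correlation*, J.A.S.A. 80

Chernov, A. and Zhdanov, F. (2010) *Prediction with Expert Advice under Discounted Loss*, Proceedings of Algorithmic Learning Theory

Dellacherie, C., Martínez, S. and San Martín, J. (2014) *Inverse M-Matrices and Ultrametric Matrices*, Lecture Notes in Mathematics 2118

Friedman, J.H. and Stuetzle, W. (1982) *Smoothing of Scatterplots*, Stanford University, Technical Report ORION 003

Hassibi, B. and Kailath, T. (2001) *$H^\infty$ Bounds for Least-Squares Estimators*, IEEE Transactions on Automatic Control 46

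Høgsgaard, M.M., Rebeschini, P. and Wegel, T. (2026) *Aggregation with Exponential Weights is Optimal in Expectation*, preprint

Howard, R.A. (1960) *Dynamic Programming and Markov Processes*, M.I.T. Press

Kalai, A. and Vempala, S. (2005) *Efficient Algorithms for Online Decision Problems*, Journal of Computer and System Sciences 71

Kohler, M. (2002) *Universal Consistency of Local Polynomial Kernel Regression Estimates*, Annals of the Institute of Statistical Mathematics 54

Lai, T.L. and Wei, C.Z. (1982) *Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems*, The Annals of Statistics 10

Leinster, T. (2013) *The Magnitude of Metric Spaces*, Documenta Mathematica 18

Leung, G. and Barron, A.R. (2006) *Information Theory and Mixing Least-Squares Regressions*, IEEE Transactions on Information Theory 52

Linke, Y., Borisov, I., Ruzankin, P., Kutsenko, V., Yarovaya, E. and Shalnova, S. (2022) *Universal Local Linear Kernel Estimators in Nonparametric Regression*, arXiv:2207.00786

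McDonald, J.A. and Owen, A.B. (1984) *Smoothing with Split Linear Fits*, Stanford University, Technical Report LCS 007

Owen, A.B. and Marhoul, J.C. (1984) *Consistency of Smoothing with Running Linear Fits*, Stanford University, Technical Report LCS 008

Seifert, B. and Gasser, T. (1996) *Finite-Sample Variance of Local Polynomials: Analysis and Solutions*, J.A.S.A. 91

Stone, C.J. (1977) *Consistent Nonparametric Regression*, The Annals of Statistics 5

Stone, C.J. (1982) *Optimal Global Rates of Convergence for Nonparametric Regression*, The Annals of Statistics 10

Vovk, V. (2001) *Competitive On-line Statistics*, International Statistical Review 69
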